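# Efficiency and breakdown of robust Bregman divergence estimation in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust Bregman divergence ("*robust*-BD") is built from a bounded $\psi$-function and a concave generating function $q$. In this paper, we ask which pairs $(\psi,q)$ give an estimate that withstands outlying counts in log-linear Poisson regression, while keeping its efficiency bounded below over all designs. We show that an efficient pair has a positive breakdown point if and only if $\psi(r)$ redescends like $L/r$, with $L$ finite and above an explicit constant. Both standard choices fail. With the Huber $\psi$-function, one outlying count carries the global minimizer away, however large the $L_1$ penalty. With the Tukey $\psi$-function, no minimizer exists for any dataset. The robust quasi-likelihood has the same two defects. For the admissible $\psi$-functions, we determine the finite-sample breakdown number up to ties. Finally, we construct a Cauchy-type *robust*-BD whose efficiency is arbitrarily close to one in every design. Under contamination in high dimensions, all of its penalized global minimizers obey an error bound and the oracle property, with neither convexity nor side constraints.

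**Keywords** Breakdown point · Count data · Penalization · Quasi-likelihood · Redescending $\psi$-function

## 1 Introduction

Count data often contain a few grossly inflated values, and a common remedy is to pass the Pearson residuals through a bounded function $\psi$. This leads to the robust quasi-likelihood of Cantoni and Ronchetti (2001), whose penalized version was studied by Avella-Medina and Ronchetti (2018). Zhang et al. (2023) embedded it in the larger class of "*robust*-BD", in which the generating function $q$ is also free. They defined the "*penalized robust*-BD *estimate*" as the minimizer of the resulting criterion, and suggested the Huber and Tukey $\psi$-functions.

The score is bounded in the response for every pair $(\psi,q)$, so this property does not tell us which pair to use. In linear regression with a known scale and a well-spread design, the choice is not critical. Both $\psi$-functions then tolerate a positive fraction of outlying responses, with an efficiency that does not depend on the design. This paper asks *which robust*-BD*s keep these two properties in Poisson regression*. The results are as follows.

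- In Sect. 2, we characterize the pairs whose efficiency is bounded below over all designs. None of them is convex, and no bounded loss of any kind has this property.
- In Sect. 3, we prove that an efficient pair has a positive breakdown point exactly when $k_\psi<\lim_{r\to\infty}r\psi(r)<\infty$, for an explicit $k_\psi>0$. We then compute the breakdown number. We also show that resistance with the Huber $\psi$-function reduces the best efficiency over means in $[1,M]$ to $M^{-1/2+o(1)}$.
- In Sect. 4, we establish an error bound and the oracle property for all global minimizers of a Cauchy-type criterion when $p_n\gg n$.

The existing breakdown theory for robust Poisson regression mainly gives lower bounds for bounded losses. It covers MT-estimates (Valdora & Yohai, 2014; Valdora & Agostinelli, 2023), density power divergences (Jana et al., 2025) and losses based on quantile residuals (Valdora & Yohai, 2026). By Proposition 2 below, these losses cannot be uniformly efficient. Simulations in Valdora and Yohai (2026) show that the robust quasi-likelihood is comparatively sensitive to outliers, but we know of no theorem on the breakdown of its minimizer. Zhang et al. (2023) leave the breakdown point of their estimate open.

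Two earlier lines of work are close in spirit. He et al. (1990) and Mizera and Müller (1999) obtained breakdown points in linear regression from the growth of the loss along rays, and we borrow that approach. Croux and Haesbroeck (2003) showed that the existence of a bias-corrected logistic estimate depends on the tail of its loss.

Section 5 discusses limitations. Conditions and proofs are given in the Appendix.

## 2 Penalized *robust*-BD estimation for counts

Write $\widetilde{\boldsymbol X}=(1,\boldsymbol X^T)^T$ with $\boldsymbol X\in\mathbb R^{p_n}$, and $\widetilde{\boldsymbol\beta}=(\beta_0,\boldsymbol\beta^T)^T$. The model is

$$Y\mid\boldsymbol X\sim\mathrm{Poisson}\{\exp(\widetilde{\boldsymbol X}^T\widetilde{\boldsymbol\beta}_0)\}.\tag{1}$$

Throughout, $\mu=e^\theta$, and $\mathrm E_\mu$ refers to $Y\sim\mathrm{Poisson}(\mu)$.

### 2.1 The loss and the criterion

Let $r(y,\mu)=(y-\mu)/\sqrt\mu$, $R=r(Y,\mu)$ and $g_1(\mu)=\mathrm E_\mu\psi(R)$. By formula (9) of Zhang et al. (2023), the derivative of the *robust*-BD in $\theta$ is

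$$\mathrm p_1(y;\theta)=-a(\mu)\{\psi(r(y,\mu))-g_1(\mu)\},\qquad a(\mu)=-q''(\mu)\mu^{3/2}.\tag{2}$$

The robust quasi-likelihood has $q''(\mu)=-1/\mu$, that is, $a(\mu)=\sqrt\mu$. Adding a function of $y$ to the loss does not change the estimate, so we use the normalization $\rho(y,\theta)=\int_0^\theta\mathrm p_1(y;t)\,\mathrm dt$. The estimate minimizes

$$\ell_n(\widetilde{\boldsymbol\beta})=\frac1n\sum_{i=1}^n\rho(Y_i,\widetilde{\boldsymbol X}_i^T\widetilde{\boldsymbol\beta})\,w(\boldsymbol X_i)+\sum_{j=1}^{p_n}\lambda_j|\beta_j|\tag{3}$$

over $\mathbb R^{p_n+1}$. Here $w(\cdot)$ is positive and bounded, and $\lambda_j\in[0,\infty)$.

Condition A in the Appendix is assumed throughout. It covers the Huber, Tukey, Hampel, Andrews, Welsch and Cauchy $\psi$-functions with their usual constants. Two numbers will govern the results:

$$L_\psi=\lim_{r\to\infty}r\psi(r)\in[0,\infty],\qquad k_\psi=\tfrac16\,\mathrm E\{(3Z-Z^3)\psi(Z)\},$$

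where $Z\sim N(0,1)$. Lemma 1 shows that $k_\psi>0$.

### 2.2 Efficiency over all designs

Define

$$\eta(\mu)=-\frac{\mathrm E_\mu\{Y\mathrm p_1(Y;\theta)\}}{\mu},\qquad \mathcal E(\mu)=\frac{\mu\,\eta^2(\mu)}{\mathrm E_\mu\mathrm p_1^2(Y;\theta)}.$$

For (2), $\eta(\mu)=a(\mu)\mathrm E_\mu\{R\psi(R)\}/\sqrt\mu$, and $\mathcal E(\mu)$ is the squared correlation of $\psi(R)$ and $R$.

Take $w\equiv1$ and no penalty. The asymptotic covariance matrix of a consistent solution is $\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}$, and the Fisher information is $\mathcal I$, where

$$\mathbf H=\mathrm E(\mu\eta\,\widetilde{\boldsymbol X}\widetilde{\boldsymbol X}^T),\qquad \boldsymbol\Omega=\mathrm E(\mu\eta^2\mathcal E^{-1}\widetilde{\boldsymbol X}\widetilde{\boldsymbol X}^T),\qquad \mathcal I=\mathrm E(\mu\,\widetilde{\boldsymbol X}\widetilde{\boldsymbol X}^T)$$

are evaluated at $\mu=\exp(\widetilde{\boldsymbol X}^T\widetilde{\boldsymbol\beta}_0)$. For an interval $\mathcal M\subseteq(0,\infty)$, let

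$$\mathrm{eff}(\mathcal M)=\inf\frac{\boldsymbol v^T\mathcal I^{-1}\boldsymbol v}{\boldsymbol v^T\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}\boldsymbol v}.$$

The infimum runs over $\boldsymbol v\ne\mathbf 0$, and over all finitely supported designs and parameters with nonsingular $\mathcal I$ and means in $\mathcal M$. We call the loss ***efficient*** if $\mathrm{eff}((0,\infty))>0$.

**Proposition 1** (*efficient pairs*) *The constant $\mathcal E_*=\inf_{\mu>0}\mathcal E(\mu)$ is positive, and*

$$\mathcal E_*\,\frac{\inf_{\mathcal M}\eta}{\sup_{\mathcal M}\eta}\le\mathrm{eff}(\mathcal M)\le4\,\frac{\inf_{\mathcal M}\eta}{\sup_{\mathcal M}\eta}.\tag{4}$$

*For a given $\psi$, the largest value of $\mathrm{eff}((0,\infty))$ is $\mathcal E_*$. It is attained by the generating function $q_\psi$ with*

$$q_\psi''(\mu)=-\frac{\mathrm E_\mu\{R\psi(R)\}}{\mu\,\mathrm{var}_\mu\{\psi(R)\}}.$$

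The function $q_\psi$ applies the usual optimal weighting of estimating functions (Heyde, 1997). Thus every $\psi$ has an efficient partner $q$.

**Proposition 2** (*bounded and convex losses*)

(i) *No bounded loss that is continuously differentiable in $\theta$, with a square-integrable zero-mean score and $\eta>0$, is efficient.*

(ii) *Neither an efficient robust*-BD *nor the robust quasi-likelihood is convex in $\theta$ for all $y$.*

### 2.3 Breakdown

We use replacement breakdown (Donoho & Huber, 1983), with the covariates and penalty levels held fixed. A set $S\subseteq\{1,\ldots,n\}$ is *harmless* if minimizers of (3) exist and stay in one bounded set, whatever counts are substituted for $\{Y_i:i\in S\}$. Otherwise $S$ ***breaks*** the estimate. Let $m^*$ be the smallest size of a breaking set.

A pair $(\psi,q)$ is ***resistant*** if $\liminf_n m^*/n>0$ almost surely for i.i.d. samples from (1). This is required for all weights and penalty levels, whenever $\boldsymbol X$ has a fixed dimension, a density and a finite mean.

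Observation $j$ is ***exposed*** if $\boldsymbol X_j$ lies outside the convex hull of the other design points. If the design points are distinct, some observation is exposed. If they are affinely independent, as is typical for $p_n\ge n$, every observation is exposed.

## 3 Which $\psi$-functions are efficient and resistant?

### 3.1 Characterization

**Theorem 1** (*characterization*) *An efficient pair $(\psi,q)$ is resistant if and only if*

$$k_\psi<L_\psi<\infty.\tag{5}$$

*Moreover, suppose that the loss is either an efficient robust*-BD *or a robust quasi-likelihood. Then, for every dataset and all weights and penalty levels:*

(i) *If $L_\psi<k_\psi$, then $\inf\ell_n=-\infty$, so the estimate does not exist.*

(ii) *If $L_\psi=k_\psi$, then any single observation breaks the estimate.*

(iii) *If $L_\psi=\infty$, then any single exposed observation breaks the estimate.*

*For the unpenalized robust quasi-likelihood, a single exposed observation breaks the estimate for every $\psi$.*

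If $r\psi(r)\le L_\psi<\infty$ for all $r$, then $k_\psi\le L_\psi\mathrm E(3-Z^2)^+/6<L_\psi/2$. Hence (5) holds for the Cauchy $\psi$-function

$$\psi(r)=\frac{r}{1+r^2/c^2}\tag{6}$$

with any $c>0$. Table 1 lists the consequences.

**Table 1** Common $\psi$-functions combined with any efficient $q$

| $\psi$-function | $L_\psi$ | Global minimizer of (3) |
|---|---|---|
| Tukey, Hampel, Andrews, Welsch | $0$ | never exists |
| Cauchy | $c^2$ | has a positive breakdown point |
| Huber, or any monotone $\psi$ | $\infty$ | is broken by one exposed count |

**Remark 1** Three rates explain (5). Up to a common factor, fitting an ordinary count by a huge mean $\mu$ costs $(L_\psi-k_\psi)\log\mu$, whereas fitting a huge count exactly earns $(L_\psi/2+k_\psi)\log\mu$. Fitting an ordinary count by a tiny mean costs only $O(|\log\mu|)$. The first cost must be positive, and the gain must not be of larger order than the last cost. The term $k_\psi$ comes from the bias correction $g_1$, which rewards large fitted means because the Poisson law is skewed.

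**Remark 2** Theorem 1 does not conflict with the theorems of Zhang et al. (2023). Their Theorems 1 and 2 concern local minimizers. Their Theorem 6 assumes convexity, which Proposition 2(ii) excludes here.

### 3.2 Finite-sample breakdown number

Assume (5) and take $q=q_\psi$. With $\gamma=\mathrm E\{Z\psi(Z)\}/\mathrm E\psi^2(Z)$, set

$$A=\gamma(L_\psi-k_\psi),\qquad D=\gamma(L_\psi/2+k_\psi),\qquad B(y)=\frac{L_\psi+y}{(L_\psi+1)y}\quad(y\ge1),$$

and $B(0)=0$. For $\boldsymbol v=(v_0,\ldots,v_{p_n})^T$ and $t_i=\widetilde{\boldsymbol X}_i^T\boldsymbol v$, define

$$\Gamma_S(\boldsymbol v)=\frac1n\sum_{i\notin S}w(\boldsymbol X_i)\{At_i^++B(Y_i)t_i^-\}-\frac Dn\sum_{i\in S}w(\boldsymbol X_i)t_i^++\sum_{j=1}^{p_n}\lambda_j|v_j|.$$

**Theorem 2** (*breaking sets*) *Assume* (5) *and $q=q_\psi$. If $\Gamma_S(\boldsymbol v)>0$ for all $\boldsymbol v\ne\mathbf 0$, then $S$ is harmless. If $\Gamma_S(\boldsymbol v)<0$ for some $\boldsymbol v$, then $S$ breaks the estimate.*

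Apart from the tie $\min_{\|\boldsymbol v\|_2=1}\Gamma_S(\boldsymbol v)=0$, this determines $m^*$ for every $n$ and $p_n$.

### 3.3 The price of keeping the Huber $\psi$-function

A monotone $\psi$ can be made resistant by using an inefficient $q$. The next result identifies the loss of efficiency up to a logarithmic factor.

**Theorem 3** (*efficiency cost*) *Suppose that $\psi(r)\to\psi(\infty)>0$ as $r\to\infty$.*

(i) *Let $q$ be arbitrary. Suppose that, for some dataset, weights and penalty levels, some exposed observation is harmless. Then there are constants $C$ and $N$ such that $\mathrm{eff}([1,M])\le C(\log M)^N/\sqrt M$ for all $M\ge e$.*

(ii) *For $q(\mu)=4\sqrt\mu$, the pair is resistant, and $\mathrm{eff}([1,M])\ge b/\sqrt M$ for some $b>0$ and all $M\ge1$.*

## 4 Global minimizers in high dimensions: $p_n\gg n$

Suppose that only the first $s_n$ slopes can be non-zero. The superscript (I) refers to these coordinates and the intercept, and (II) to the rest. An adversary who sees the sample replaces at most $\epsilon_nn$ responses by arbitrary counts. Put

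$$\lambda^{(\mathrm I)}=\max_{j\le s_n}\lambda_j,\qquad\lambda^{(\mathrm{II})}=\min_{j>s_n}\lambda_j,\qquad\nu_n=\sqrt{\log(np_n)/n},$$

$$\omega_n=\sqrt{s_n+1}\,(\nu_n+\lambda^{(\mathrm I)})+\epsilon_n\sqrt{\log(e/\epsilon_n)}.$$

In this section, the penalty levels may depend on the data.

**Theorem 4** (*efficiency, error bound and oracle property*) *Take $\psi$ in* (6) *with $c^2\ge12$, $q=q_\psi$ and $w\equiv1$. Then $\mathrm{eff}((0,\infty))\ge1-1/c$. Under Condition* B, *the following also hold.*

(i) *There are positive constants $b_0,C_1,C_2,C_3$, depending only on $c$ and the constant $K$ in Condition* B, *with the following property. With probability at least $1-C_3/n$, for all replacements and all penalty levels with $\lambda^{(\mathrm{II})}\ge C_1\nu_n$ and $\omega_n\le b_0$, the contaminated criterion has a global minimizer, and every global minimizer satisfies*

$$\|\widehat{\widetilde{\boldsymbol\beta}}-\widetilde{\boldsymbol\beta}_0\|_2\le C_2\,\omega_n.$$

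(ii) *Suppose also that $\|\boldsymbol X\|_\infty\le K$, and that $s_n$ and the law of $(\boldsymbol X^{(\mathrm I)},Y)$ are fixed. Assume $\nu_n\to0$, $\sqrt n\,\epsilon_n\to0$, $\sqrt n\,\lambda^{(\mathrm I)}\xrightarrow{\mathrm P}0$ and $\lambda^{(\mathrm{II})}/\nu_n\xrightarrow{\mathrm P}\infty$. Then any sequence of global minimizers satisfies $\mathrm P(\widehat{\boldsymbol\beta}^{(\mathrm{II})}=\mathbf 0)\to1$ and*

$$\sqrt n\,(\widehat{\widetilde{\boldsymbol\beta}}^{(\mathrm I)}-\widetilde{\boldsymbol\beta}_0^{(\mathrm I)})\xrightarrow{\mathcal L}N(\mathbf 0,(\mathbf H^{(\mathrm I)})^{-1}),\qquad\mathbf H^{(\mathrm I)}\succeq(1-1/c)\,\mathcal I^{(\mathrm I)}.$$

For the plain $L_1$ penalty $\lambda_j\equiv C_1\nu_n$, the error is of order $\sqrt{s_n\log(np_n)/n}+\epsilon_n\sqrt{\log(e/\epsilon_n)}$. By Theorem 1, no such result holds for the Huber or Tukey $\psi$-function with any efficient $q$.

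**Remark 3** Dalalyan and Thompson (2019) proved a similar bound for the Huber loss in linear regression. For non-convex losses, Loh (2017) treats stationary points near the true parameter, and Beyhum and Portier (2022) treat global minimizers. Awasthi et al. (2022) study trimmed likelihood for non-sparse Poisson regression with corrupted responses. Our empirical process tools are standard. The additional work is to control the whole risk curve of a loss that is non-convex, unbounded, and not Lipschitz uniformly in $y$.

## 5 Discussion

Within the *robust*-BD class for Poisson regression, efficiency and resistance together determine the tail of $\psi$. Neither a monotone nor a compactly supported $\psi$ is admissible, while the Cauchy $\psi$-function is.

The study has four limitations. (a) The negative results concern global minimizers. They do not rule out a well-behaved root of the estimating equations found from a robust starting value. (b) Only responses are contaminated. (c) The bias correction is computed under the Poisson law, and overdispersed working models are not treated. (d) Theorem 4 does not provide an algorithm for finding a global minimizer.

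## Appendix: Conditions and proofs

**Notation.** Let $t^\pm=\max(\pm t,0)$, and let $\mathrm P_n$ denote the average over the uncontaminated sample. The letters $b$ and $C$ denote generic positive constants. We abbreviate $L=L_\psi$ and $k=k_\psi$, and write $h(r)=\psi(r)/r$, $\alpha(\mu)=a(\mu)/\sqrt\mu$ and $\underline\rho(\theta)=\inf_y\rho(y,\theta)$.

**Condition A.**

A1. $\psi$ is odd, bounded and Lipschitz, and is continuously differentiable outside a finite set.

A2. $h$ is non-negative and non-increasing on $(0,\infty)$, with $h(0+)=1$ and $h(1)>0$. The limit $L$ exists in $[0,\infty]$.

A3. $q''$ is continuous and negative on $(0,\infty)$.

**Condition B.** The uncontaminated sample is i.i.d. from (1), with $n\ge3$ and $1\le s_n<p_n$. For a constant $K\ge1$, we have $|\widetilde{\boldsymbol X}^T\widetilde{\boldsymbol\beta}_0|\le K$ almost surely. For every unit vector $\boldsymbol v$, the variable $\widetilde{\boldsymbol X}^T\boldsymbol v$ has sub-Gaussian norm at most $K$ and second moment at least $1/K$.

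### A.1 Large and small means

**Lemma 1** *We have $|g_1(\mu)|\le\|\psi'\|_\infty/\sqrt\mu$ for all $\mu$, and $\sqrt\mu\,g_1(\mu)\to-k<0$ as $\mu\to\infty$.*

*Proof* We use Stein's method. Since $\mathrm E\psi(Z)=0$, the equation $f'(r)-rf(r)=\psi(r)$ has a unique bounded solution. It has bounded $f'$ and $\|f''\|_\infty\le2\|\psi'\|_\infty$ (Chen et al., 2011, Lemma 2.4). Also, $f''=f+rf'+\psi'$ is continuous outside a finite set.

Put $\delta=\mu^{-1/2}$. The identity $\mathrm E_\mu\{Y\phi(Y)\}=\mu\mathrm E_\mu\phi(Y+1)$ gives $\mathrm E\{Rf(R)\}=\mathrm E\{f(R+\delta)-f(R)\}/\delta$. By Taylor's formula,

$$g_1(\mu)=\mathrm E\{f'(R)-Rf(R)\}=-\frac\delta2\,\mathrm Ef''(R+\delta U),\tag{7}$$

where $U$ is independent of $R$ and has density $2(1-u)$ on $[0,1]$. This proves the bound.

As $\mu\to\infty$, $R+\delta U\xrightarrow{\mathcal L}Z$, so $\sqrt\mu\,g_1(\mu)\to-\mathrm Ef''(Z)/2$. Gaussian integration by parts gives

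$$6k=\mathrm E[(3Z-Z^3)\{f'(Z)-Zf(Z)\}]=3\mathrm E\{(Z^2-1)f(Z)\}=3\mathrm Ef''(Z),$$

so the limit is $-k$.

Finally, $6k=\mathrm E[Z^2(3-Z^2)\{h(Z)-h(\sqrt3)\}]$. The integrand is non-negative by A2. It is not almost surely zero, because $h$ is continuous and decreases from 1 to 0. □

For $\mu\le1/2$, define

$$d(\mu)=\psi(r(1,\mu))+\psi(\sqrt\mu)>0,\qquad\chi_\mu(y)=\frac{\psi(r(y,\mu))+\psi(\sqrt\mu)}{d(\mu)}.$$

Then $\chi_\mu(0)=0$, $\chi_\mu(1)=1$, and

$$\mathrm p_1(y;\theta)=-a(\mu)d(\mu)\{\chi_\mu(y)-\mathrm E_\mu\chi_\mu(Y)\}.\tag{8}$$

**Lemma 2** *For $\mu\le1/2$, we have $0\le\chi_\mu(y)\le2y$ and $\mathcal E(\mu)\ge1-2\mu$. Moreover, $\eta/(ad)\to1$ as $\mu\to0$, and $\eta/\alpha\to\mathrm E\{Z\psi(Z)\}>0$ as $\mu\to\infty$.*

*Proof* For $y\ge1$, A2 gives $0\le\psi(r(y,\mu))\le\psi(r(1,\mu))(y-\mu)/(1-\mu)$. Hence $0\le\chi_\mu(y)\le2y$, and

$$\mathrm E_\mu\{\chi_\mu(Y)-Y\}^2\le\mathrm E_\mu\{Y^2\mathrm I(Y\ge2)\}=\mu+\mu^2-\mu e^{-\mu}\le2\mu^2.\tag{9}$$

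The least mean squared error in predicting $Y$ by an affine function of $\psi(R)$ is $\mu\{1-\mathcal E(\mu)\}$. Thus $\mathcal E(\mu)\ge1-2\mu$.

By (9) and the Cauchy–Schwarz inequality, $\eta/(ad)=\mathrm{cov}_\mu(\chi_\mu(Y),Y)/\mu=1+O(\sqrt\mu)$. The last limit follows from the central limit theorem, since $\mathrm E_\mu R^2=1$ gives uniform integrability. □

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1* For every $\mu$, the event $0<|R|\le1$ has positive probability. Hence $\eta$ and $\mathcal E$ are positive, and both are continuous. The function $\mathcal E$ tends to 1 at zero by Lemma 2, and to a positive Gaussian limit at infinity. Thus $\mathcal E_*>0$.

We have $\boldsymbol\Omega\preceq(\sup_{\mathcal M}\eta/\mathcal E_*)\mathbf H$ and $\mathbf H\succeq(\inf_{\mathcal M}\eta)\mathcal I$. These give the lower bound in (4).

For the upper bound, fix $\mu_1,\mu_2\in\mathcal M$ and write $\eta_j=\eta(\mu_j)$. Let a binary covariate select the mean $\mu_j$ with probability $\pi_j\propto1/(\mu_j\eta_j)$. Add an independent symmetric $\pm1$ covariate with coefficient zero. All three matrices are block diagonal. Since $\mathcal E\le1$, the efficiency for this last coefficient is at most

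$$\frac{(\sum_j\pi_j\mu_j\eta_j)^2}{(\sum_j\pi_j\mu_j)(\sum_j\pi_j\mu_j\eta_j^2)}=\frac{4\eta_1\eta_2}{(\eta_1+\eta_2)^2}\le\frac{4\eta_1}{\eta_2}.$$

A design with constant mean $\mu$ has efficiency $\mathcal E(\mu)$, so $\mathrm{eff}((0,\infty))\le\mathcal E_*$. For $q_\psi$ we have $\eta=\mathcal E$, and therefore $\boldsymbol\Omega=\mathbf H\succeq\mathcal E_*\mathcal I$. □

*Proof of Proposition 2* (i) The two upper bounds just proved do not use the form (2). An efficient loss therefore has $b\le\eta\le C$ and $\mathrm E_\mu\mathrm p_1^2\le C\mu$. By the Cauchy–Schwarz inequality and the last bound in (9),

$$\eta(\mu)=-e^{-\mu}\mathrm p_1(1;\theta)+O(\sqrt\mu)\qquad(\mu\to0).$$

Hence $\rho(1,\theta)\to\infty$ as $\theta\to-\infty$.

(ii) Convexity would give $-\mathrm p_1(y;\theta)\le-\mathrm p_1(y;0)\le2a(1)\|\psi\|_\infty$ for $\theta\ge0$. In both cases $a(\mu)\to\infty$, by (4) and Lemma 2 or by definition. For $y=\lceil\mu+\sqrt\mu\rceil$, we get $-\mathrm p_1(y;\theta)=a(\mu)\{\psi(1)+o(1)\}\to\infty$, a contradiction. □

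### A.3 Proofs of Theorems 1 to 3

Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $\alpha(\mu)$ as $\mu\to\infty$. By (4) and Lemma 2, every efficient pair satisfies

$$0<\underline\alpha\le\overline\alpha<\infty,\qquad\limsup_{\mu\to0}a(\mu)d(\mu)<\infty,\tag{10}$$

and also $\liminf_{\mu\to0}a(\mu)d(\mu)>0$. The robust quasi-likelihood satisfies (10) as well.

**Lemma 3** (*growth of the loss*) *Assume* (10).

(a) *For fixed $y$, $\mathrm p_1(y;\theta)/\alpha(\mu)\to L-k$ as $\theta\to\infty$.*

(b) *On $\theta\le0$, $|\mathrm p_1(y;\theta)|\le C(1+y)$, and $\underline\rho(\theta)=\rho(0,\theta)$ is bounded. If $L<\infty$, then $\mathrm p_1(y;\theta)/(ad)\to-B(y)$ as $\theta\to-\infty$.*

(c) *As $\theta\to\infty$, all limit points of $-\underline\rho(\theta)/\theta$ lie between $\underline\alpha(L/2+k)$ and $\overline\alpha(L/2+k)$. In particular, the ratio tends to $\infty$ if $L=\infty$.*

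*Proof* (a) The ratio equals $\sqrt\mu\,\psi((\mu-y)/\sqrt\mu)+\sqrt\mu\,g_1(\mu)$. Apply Lemma 1.

(b) The bound follows from (8), Lemma 2 and the continuity of $a$ on $[1/2,1]$. The same facts give $\mathrm p_1(0;\theta)=O(e^\theta)$, so $\rho(0,\theta)$ is bounded. For $z\le1\le y$, we have $\psi(r(y,z))\ge0\ge\psi(r(0,z))$. Thus $y=0$ minimizes $\rho(y,\theta)$.

If $L<\infty$ and $y\ge1$, then $\psi(r(y,\mu))/\sqrt\mu\to L/y$ and $\psi(\sqrt\mu)/\sqrt\mu\to1$. Hence $\chi_\mu(y)\to B(y)$, while $\mathrm E_\mu\chi_\mu(Y)\le2\mu\to0$.

(c) For $\theta\ge0$,

$$-\rho(y,\theta)=\int_1^\mu\alpha(z)\frac{\psi(r(y,z))}{\sqrt z}\,\mathrm dz+\int_1^\mu\alpha(z)\{-\sqrt z\,g_1(z)\}\frac{\mathrm dz}z.\tag{11}$$

Changing $\alpha$ on a bounded interval changes (11) by $O(1)$, uniformly in $y$. We may therefore assume that all values of $\alpha$ are arbitrarily close to $[\underline\alpha,\overline\alpha]$. By Lemma 1, the second integral divided by $\theta$ has its limit points in $[\underline\alpha k,\overline\alpha k]$.

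For the first integral, let $J(y,t)=\int_1^t\psi(r(y,z))z^{-1/2}\mathrm dz$ for $1\le t\le y$. Fix $M\ge1$ and put $t_1=\max(1,t-M\sqrt t)$. The range $[t_1,t]$ contributes between $0$ and $2M\|\psi\|_\infty$. On $(1,t_1)$ we have $r=r(y,z)\ge M$, and the integrand equals $r\psi(r)/(y-z)$.

Now $\int_1^{t_1}(y-z)^{-1}\mathrm dz\le\frac12\log t$, with equality up to $O(1)$ when $y=\lceil t\rceil$. Therefore

$$J(y,t)\le2M\|\psi\|_\infty+\tfrac12\log t\,\sup_{r\ge M}r\psi(r),\qquad J(\lceil t\rceil,t)\ge\{\tfrac12\log t-O(1)\}\inf_{r\ge M}r\psi(r).$$

The first integrand in (11) is non-positive for $z>y$. For the upper bound, discard that range and use $t=\min(y,\mu)$; if $y=0$, the whole integral is non-positive. For the lower bound, take $y=\lceil\mu\rceil$. Divide by $\theta$, let $\theta\to\infty$, and then let $M\to\infty$. □

Let $\ell_S$ denote (3) with $\rho(Y_i,\cdot)$ replaced by $\underline\rho$ for $i\in S$. It is the pointwise infimum of the contaminated criteria.

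**Lemma 4**

(a) *If $\ell_S$ is unbounded below, then $S$ breaks the estimate. If $\ell_S(\widetilde{\boldsymbol\beta})\to\infty$ as $\|\widetilde{\boldsymbol\beta}\|_2\to\infty$, then $S$ is harmless.*

(b) *Suppose that each $\rho(y,\cdot)$ is bounded below, $\rho(1,\theta)\ge b|\theta|-C$ and $\underline\rho(\theta)\ge-C(1+|\theta|)$. Then the pair is resistant.*

*Proof* (a) Since $|\mathrm p_1|\le2\|\psi\|_\infty a(\mu)$, the contaminated criteria are uniformly bounded on every bounded set. If $S$ is harmless, their minima therefore have a common lower bound, and so does $\ell_S$.

For the second claim, each contaminated criterion is continuous, vanishes at $\mathbf 0$ and dominates $\ell_S$. Its minimizers thus exist and lie in the bounded set $\{\ell_S\le0\}$.

(b) For a finite $C_n$ depending on the sample,

$$\ell_S(\widetilde{\boldsymbol\beta})\ge b\,\mathrm P_n\{w(\boldsymbol X)\mathrm I(Y=1)|\widetilde{\boldsymbol X}^T\widetilde{\boldsymbol\beta}|\}-C\|\widetilde{\boldsymbol\beta}\|_2\,\frac1n\sum_{i\in S}\|\widetilde{\boldsymbol X}_i\|_2-C_n.$$

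On the unit sphere, the first average converges uniformly, almost surely, to a positive continuous function. For $|S|\le\epsilon n$ and any $M$, the second average is at most

$$M\epsilon+\mathrm P_n\{\|\widetilde{\boldsymbol X}\|_2\,\mathrm I(\|\widetilde{\boldsymbol X}\|_2>M)\}.$$

Choose $M$ large and then $\epsilon>0$ small. By (a), almost surely all such $S$ are harmless for large $n$. □

*Proof of Theorem 1* Along $\widetilde{\boldsymbol\beta}=(T,0,\ldots,0)^T$, the penalty vanishes. If $L<k$, Lemma 3(a) gives $\ell_n\to-\infty$ as $T\to\infty$. This proves (i).

If $L=k$, each unchanged observation contributes $o(T)$ along this ray, whereas $\underline\rho(T)\le-bT$ for large $T$ by Lemma 3(c). Lemma 4(a) gives (ii).

Let observation $j$ be exposed. By strict separation, there is $\boldsymbol v$ with $\widetilde{\boldsymbol X}_j^T\boldsymbol v=1$ and $\widetilde{\boldsymbol X}_i^T\boldsymbol v\le0$ for $i\ne j$. By Lemma 3(b),

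$$\ell_{\{j\}}(T\boldsymbol v)\le n^{-1}w(\boldsymbol X_j)\,\underline\rho(T)+CT.\tag{12}$$

If $L=\infty$, the right side tends to $-\infty$ by Lemma 3(c). This proves (iii).

For the robust quasi-likelihood, $|\mathrm p_1|\le2\|\psi\|_\infty e^{\theta/2}$, so the loss is bounded on $\theta\le0$. Without a penalty, the term $CT$ in (12) can then be replaced by $C$. Since $L/2+k>0$, we have $\underline\rho(T)\to-\infty$ for every $\psi$. This proves the last assertion.

Parts (i)–(iii) show that (5) is necessary for resistance. Conversely, let the pair be efficient and assume (5). By Lemma 3(a), $\liminf_{\theta\to\infty}\mathrm p_1(y;\theta)>0$ for every $y$. By Lemma 3(b) and $\liminf_{\mu\to0}ad>0$, we have $\limsup_{\theta\to-\infty}\mathrm p_1(y;\theta)<0$ for $y\ge1$. Together with the bounds on $\rho(0,\cdot)$ and $\underline\rho$ in Lemma 3, these verify the assumptions of Lemma 4(b). □

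*Proof of Theorem 2* For $q_\psi$, we have $\alpha(\mu)\to\gamma$ as $\mu\to\infty$. Since $\eta=\mathcal E$, Lemma 2 gives $ad\to1$ as $\mu\to0$. Lemma 3 then yields, as $|\theta|\to\infty$,

$$\rho(y,\theta)=A\theta^++B(y)\theta^-+o(|\theta|),\qquad\underline\rho(\theta)=-D\theta^++o(|\theta|).$$

Thus $\ell_S(\widetilde{\boldsymbol\beta})=\Gamma_S(\widetilde{\boldsymbol\beta})+o(\|\widetilde{\boldsymbol\beta}\|_2)$. The function $\Gamma_S$ is continuous and positively homogeneous, so Lemma 4(a) applies. □

*Proof of Theorem 3* (i) Put $\Phi(T)=\int_0^Ta(e^t)\,\mathrm dt$. Letting $y\to\infty$ and using Lemma 1, we obtain for $T\ge0$

$$\underline\rho(T)\le-\int_0^Ta(e^t)\{\psi(\infty)-g_1(e^t)\}\,\mathrm dt\le-b\,\Phi(T)+C.$$

Let $j$ be exposed and harmless. Choose $\boldsymbol v$ and $\tau\in(0,1)$ with $\widetilde{\boldsymbol X}_j^T\boldsymbol v=1$ and $0\le\widetilde{\boldsymbol X}_i^T\boldsymbol v\le\tau$ for $i\ne j$. At $T\boldsymbol v$, each other observation has loss at most $2\|\psi\|_\infty\Phi(\tau T)$. Since $\ell_{\{j\}}$ is bounded below by Lemma 4(a),

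$$\Phi(T)+T\le C\{\Phi(\tau T)+\tau T\}\qquad(T\ge1).$$

Iterating $O(\log T)$ times gives $\Phi(T)\le CT^N$ for some $N$.

Take $T=\log M$. Some $t\in[T-1,T]$ has $a(e^t)\le CT^N$, and then $\eta(e^t)\le CT^N/\sqrt M$. Since $\eta(1)>0$, the claim follows from (4).

(ii) Here $a\equiv1$, so $|\mathrm p_1|\le2\|\psi\|_\infty$. As $\theta\to\infty$, $\mathrm p_1(y;\theta)\to\psi(\infty)$ for every $y$. As $\theta\to-\infty$, (8) gives $\mathrm p_1(0;\theta)=O(e^\theta)$, and $\mathrm p_1(y;\theta)\to-\psi(\infty)$ for $y\ge1$. Lemma 4(b) gives resistance.

By Lemma 2, $\sqrt\mu\,\eta(\mu)$ lies between positive constants on $[1,\infty)$. Now apply (4). □

### A.4 Proof of Theorem 4

From now on, $\psi$ is given by (6) with $c^2\ge12$, and $q=q_\psi$. Constants depend only on $c$ and $K$. Note that $\|\psi'\|_\infty=1$ and $|\psi(r)|\le\min(c/2,c^2/|r|)$. We first prove three lemmas.

**Lemma 5** *For all $\mu>0$, we have $\mathcal E(\mu)\ge1-1/c$ and $-\psi(\sqrt\mu)<g_1(\mu)\le0$.*

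*Proof* For $\mu\le1/(2c)$, the efficiency bound follows from Lemma 2. Otherwise, use $|r-\psi(r)|\le r^2/(2c)$ and $\mathrm E_\mu R^4=3+1/\mu$ to get

$$1-\mathcal E(\mu)\le\mathrm E_\mu\{R-\psi(R)\}^2\le\frac{3+2c}{4c^2}\le\frac1c.$$

Consider next the lower bound on $g_1$. If $\mu\le c^2$, then $\psi(R)\ge-\psi(\sqrt\mu)$, with strict inequality when $Y\ge1$. If $\mu>c^2$, then $\psi(\sqrt\mu)>c^2/(2\sqrt\mu)>|g_1(\mu)|$ by Lemma 1.

For the upper bound, first let $\mu\le1/2$. Then $R=-\sqrt\mu$ or $R\ge\sqrt\mu$, so $g_1(\mu)=\mathrm E_\mu[R\{h(R)-h(\sqrt\mu)\}]\le0$.

Now let $\mu\ge1/2$. The Stein solution in Lemma 1 is

$$f(r)=-\int_0^1\mathrm E\psi'(tr+\sqrt{1-t^2}Z)\,\mathrm dt,$$

as one checks by integrating $\frac{\mathrm d}{\mathrm dt}\mathrm E\psi(tr+\sqrt{1-t^2}Z)$ over $[0,1]$. Put $W_t=t(R+\delta U)+\sqrt{1-t^2}Z$, with $Z$ independent of $(R,U)$. Then $\mathrm EW_t^2=1+t^2\delta^2/6$. With $u=r^2/c^2$,

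$$\psi'''(r)=-\frac6{c^2}\,\frac{1-6u+u^2}{(1+u)^4}\le-\frac6{c^2}(1-10u),$$

because $(1-10u)(1+u)^4=1-6u-34u^2-56u^3-39u^4-10u^5$. By (7) and $\delta^2\le2$,

$$g_1(\mu)=\frac\delta2\int_0^1t^2\,\mathrm E\psi'''(W_t)\,\mathrm dt\le-\frac\delta{c^2}\Big(1-\frac{10+\delta^2}{c^2}\Big)\le0.\qquad\square$$

**Lemma 6** *Let $|\theta_0|\le K$, $\mu_0=e^{\theta_0}$ and $t=\theta-\theta_0$. For all $y$ and $\theta$:*

(a) $|\mathrm p_1(y;\theta)|\le C\{1+\sqrt{\min(y,\mu)}\}$;

(b) $|\rho(y,\theta)-\rho(y,\theta_0)|\le C|t|$;

(c) $\rho(y,\theta)-\rho(y,\theta_0)\ge b|t|\,\mathrm I(y=1)-C(1+y)$;

(d) $\mathrm E_{\mu_0}\{\rho(Y,\theta)-\rho(Y,\theta_0)\}\ge b\min(t^2,|t|)$.

*Proof* (a) For $\mu\le1/2$ and $y\ge1$, we have $\psi(r(y,\mu))\le2c^2\sqrt\mu$ and $\psi(\sqrt\mu)\ge\sqrt\mu/2$. Thus $\chi_\mu\le1+4c^2$, and (8) is bounded.

For $\mu\ge1/2$, Lemma 1 gives $|\mathrm p_1|\le C\{1+\sqrt\mu\,|\psi(r(y,\mu))|\}$. The last product is at most $c\sqrt\mu/2$ always, and at most $2c^2$ when $\mu>2y$.

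(b) If $\theta\le K+1$, use (a). Otherwise $t\ge1$, and it suffices to show that $|\rho(y,\theta)|\le C\theta$ uniformly in $y$. The lower bound follows from Lemma 3(c).

For the upper bound, use (11) and $g_1\le0$. Only the range $z>y$ of the first integral contributes positively to $\rho$. There, $|\psi(r(y,z))|/\sqrt z\le\min\{c/2,c^2/(z-y)\}$, whose integral is at most $c/2+c^2\theta$.

(c) If $\mu\ge2y+4c^2$, then $c\le-r(y,\mu)\le\sqrt\mu$. Since $\psi$ decreases on $[c,\infty)$, Lemma 5 gives

$$\mathrm p_1(y;\theta)\ge a(\mu)\{\psi(\sqrt\mu)+g_1(\mu)\}>0.$$

Combining this with $\underline\rho(\theta)\ge-C(1+\theta^+)$ gives $\inf_\theta\rho(y,\theta)\ge-C(1+y)$. Also, $\rho(1,\theta)\ge b|\theta|-C$ by the proof of Theorem 1, and $|\rho(y,\theta_0)|\le C$ by (a).

(d) By Lemma 5 and the shape of $\psi$, the set $\{r:\psi(r)<g_1(\mu)\}$ is an interval of negative numbers containing $r(0,\mu)$. Hence there is an integer $y_*\ge0$ such that $\mathrm p_1(y;\theta)>0$ for $y\le y_*$ and $\mathrm p_1(y;\theta)\le0$ for $y>y_*$.

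Let $\Lambda(y)=\exp(-ty+\mu-\mu_0)$ be the likelihood ratio. Since $\mathrm E_\mu\mathrm p_1(Y;\theta)=0$,

$$\Psi(\theta,\theta_0):=\mathrm E_{\mu_0}\mathrm p_1(Y;\theta)=\mathrm E_\mu[\mathrm p_1(Y;\theta)\{\Lambda(Y)-\Lambda(y_*+\tfrac12)\}].$$

Because $\Lambda$ is strictly monotone, $\Psi/t>0$ for $t\ne0$. Moreover, $\Psi/t=\mathrm E_\mu[\mathrm p_1(Y;\theta)\{\Lambda(Y)-1\}/t]$ extends continuously to $t=0$, with value $\mu\eta(\mu)>0$. Thus $\Psi/t$ has a positive lower bound on every compact set.

By (a), Lemma 3 and dominated convergence, $\Psi\to A>0$ as $\theta\to\infty$, and $\Psi\to-\mathrm E_{\mu_0}B(Y)\le-b$ as $\theta\to-\infty$. Both limits are uniform in $|\theta_0|\le K$, because the Poisson probabilities are at most $e^{Ky}/y!$. Therefore $\mathrm{sign}(t)\Psi\ge b\min(|t|,1)$. Integration gives (d). □

**Lemma 7** *Assume Condition* B *and $\nu_n\le1$. Let $\phi(\boldsymbol x,y,t)$ vanish at $t=0$ and be Lipschitz in $t$ with constant $C(1+\sqrt y)$. With probability at least $1-C/n$,*

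$$|(\mathrm P_n-\mathrm E)\phi(\boldsymbol X,Y,\widetilde{\boldsymbol X}^T\boldsymbol u)|\le C\nu_n(\|\boldsymbol u\|_1+1/n)\quad\text{for all }\|\boldsymbol u\|_1\le np_n.$$

*Proof* Put $m=2\log(np_n)$, and let $\sigma_i$ be independent random signs. Apply symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) with the convex function $x\mapsto x^m$. The $L_m$ norm of the supremum of the left side over $\|\boldsymbol u\|_1\le T$ is then at most

$$CT\,\Big\|\max_{0\le j\le p_n}\Big|\frac1n\sum_{i=1}^n\sigma_i(1+\sqrt{Y_i})\widetilde X_{i,j}\Big|\Big\|_{L_m}.$$

Both $1+\sqrt Y$ and $\widetilde X_j$ are sub-Gaussian, so the summands are centered and sub-exponential. By Bernstein's inequality, each average has $L_m$ norm at most $C(\sqrt{m/n}+m/n)\le C\nu_n$. Taking the maximum costs a factor $(p_n+1)^{1/m}\le e$.

By Markov's inequality, the supremum is at most $CT\nu_n$ except with probability $e^{-m}=(np_n)^{-2}$. A union bound over $T=2^l/n$, $0\le l\le\lceil\log_2(n^2p_n)\rceil$, completes the proof. □

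We now prove Theorem 4. The efficiency statement follows from Lemma 5 and Proposition 1.

***Part (i).*** We may assume $\nu_n\le b_0\le1$. Apply Lemma 7 to

$$\phi_1=\rho(y,\widetilde{\boldsymbol x}^T\widetilde{\boldsymbol\beta}_0+t)-\rho(y,\widetilde{\boldsymbol x}^T\widetilde{\boldsymbol\beta}_0),\qquad\phi_2=|t|\,\mathrm I(y=1),\qquad\phi_3=(|t|-\tau)^+.$$

Lemma 6(a) permits this for $\phi_1$. Choose $\tau=C\sqrt{\log(e/\epsilon_n)}$ so that $\mathrm E\phi_3\le\epsilon_n$ whenever $\|\boldsymbol u\|_2=1$; if $\epsilon_n=0$, omit $\phi_3$. By Chebyshev's inequality, also $\mathrm P_nY\le C$ with probability at least $1-C/n$. We work on the intersection of these events, which does not depend on the replacements or the penalty levels.

Condition B and the Paley–Zygmund inequality give $\mathrm P(|\widetilde{\boldsymbol X}^T\boldsymbol u|\ge b\|\boldsymbol u\|_2)\ge b$. Also, $\mathrm P(Y=1\mid\boldsymbol X)\ge b$. Unit vectors satisfy $1\le\|\boldsymbol u\|_1\le np_n$. By homogeneity, for all $\boldsymbol u$ and all $|S|\le\epsilon_nn$,

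$$\mathrm P_n\phi_2\ge b\|\boldsymbol u\|_2-C\nu_n\|\boldsymbol u\|_1,$$

$$\frac1n\sum_{i\in S}|\widetilde{\boldsymbol X}_i^T\boldsymbol u|\le C\epsilon_n\sqrt{\log(e/\epsilon_n)}\,\|\boldsymbol u\|_2+C\nu_n\|\boldsymbol u\|_1.\tag{13}$$

Here (13) uses $|t|\le\tau+\phi_3$. Parts (c) and (d) of Lemma 6 now give, respectively,

$$\mathrm P_n\phi_1\ge b\|\boldsymbol u\|_2-C\nu_n\|\boldsymbol u\|_1-C\quad\text{for all }\boldsymbol u,\tag{14}$$

$$\mathrm P_n\phi_1\ge b\min(\|\boldsymbol u\|_2^2,\|\boldsymbol u\|_2)-C\nu_n\|\boldsymbol u\|_1-C\nu_n/n\quad\text{for }\|\boldsymbol u\|_1\le np_n.\tag{15}$$

Let $\Delta_n(\boldsymbol u)$ be the increase of the contaminated criterion from $\widetilde{\boldsymbol\beta}_0$ to $\widetilde{\boldsymbol\beta}_0+\boldsymbol u$. The increase of the penalty is at least

$$C_1\nu_n\|\boldsymbol u\|_1-(C_1\nu_n+\lambda^{(\mathrm I)})\sqrt{s_n+1}\,\|\boldsymbol u\|_2.$$

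By Lemma 6(b), the replacements alter $\Delta_n$ by at most a constant times the left side of (13). For $C_1\ge1$, it follows that

$$\Delta_n(\boldsymbol u)\ge\mathrm P_n\phi_1+(C_1-C)\nu_n\|\boldsymbol u\|_1-(C_1+C)\omega_n\|\boldsymbol u\|_2.\tag{16}$$

Fix values of $b$ and $C$ valid in (14)–(16); they do not depend on $C_1$. Take $C_1=2C+1$. Choose $b_0$ so small that $(C_1+C)b_0\le b/2$, $Cb_0\le1$ and $Cb_0^2<b/2$.

By (14) and (16), $\Delta_n(\boldsymbol u)\ge\nu_n\|\boldsymbol u\|_1-C$. Thus global minimizers $\widehat{\boldsymbol u}$ exist. Since $\Delta_n(\widehat{\boldsymbol u})\le0$ and $n\nu_n^2\ge1$, each satisfies $\|\widehat{\boldsymbol u}\|_1\le C/\nu_n\le Cn\nu_n\le n$.

We can therefore use (15) in (16). As $\nu_n/n\le\omega_n^2$,

$$b\min(\|\widehat{\boldsymbol u}\|_2^2,\|\widehat{\boldsymbol u}\|_2)+\nu_n\|\widehat{\boldsymbol u}\|_1\le(C_1+C)\omega_n\|\widehat{\boldsymbol u}\|_2+C\omega_n^2.\tag{17}$$

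The choice of $b_0$ excludes $\|\widehat{\boldsymbol u}\|_2\ge1$. Solving the remaining quadratic inequality gives $\|\widehat{\boldsymbol u}\|_2\le C_2\omega_n$.

***Part (ii).*** Here $\omega_n=O_{\mathrm P}(\nu_n)$, so (17) gives $\|\widehat{\boldsymbol u}\|_1=O_{\mathrm P}(\nu_n)$. With probability tending to one, all fitted linear predictors lie in $[-K-1,K+1]$. On this interval, $\mathrm p_1(y;\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $y$. Indeed, $a$ and $g_1$ are continuously differentiable, and $\partial\psi(r)/\partial\theta=-\psi'(r)(\sqrt\mu+r/2)$ is bounded.

At $\widetilde{\boldsymbol\beta}_0$, the gradient of the uncontaminated loss has supremum norm $O_{\mathrm P}(\nu_n)$, by Hoeffding's inequality and a union bound. At the minimizer, the gradient of the contaminated loss therefore has supremum norm

$$O_{\mathrm P}(\nu_n+\|\widehat{\boldsymbol u}\|_1+\epsilon_n)=O_{\mathrm P}(\nu_n).$$

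A non-zero $\widehat\beta_j$ requires the $j$th coordinate of this gradient to have absolute value $\lambda_j$. Since $\lambda^{(\mathrm{II})}/\nu_n\xrightarrow{\mathrm P}\infty$, we conclude that $\mathrm P(\widehat{\boldsymbol\beta}^{(\mathrm{II})}=\mathbf 0)\to1$.

On that event, the remaining first-order conditions give, for the uncontaminated responses,

$$\frac1n\sum_{i=1}^n\mathrm p_1(Y_i;\widetilde{\boldsymbol X}_i^{(\mathrm I)T}\widehat{\widetilde{\boldsymbol\beta}}^{(\mathrm I)})\,\widetilde{\boldsymbol X}_i^{(\mathrm I)}=O(\lambda^{(\mathrm I)}+\epsilon_n)=o_{\mathrm P}(n^{-1/2}).$$

The estimate is thus a consistent approximate root of a fixed-dimensional estimating function that is bounded and Lipschitz near $\widetilde{\boldsymbol\beta}_0^{(\mathrm I)}$. The mean of this function has the nonsingular derivative $\mathbf H^{(\mathrm I)}$ there. Theorem 5.21 of van der Vaart (1998) gives asymptotic normality with covariance matrix $(\mathbf H^{(\mathrm I)})^{-1}\boldsymbol\Omega^{(\mathrm I)}(\mathbf H^{(\mathrm I)})^{-1}$. Finally, $\eta=\mathcal E\ge1-1/c$ gives $\boldsymbol\Omega^{(\mathrm I)}=\mathbf H^{(\mathrm I)}\succeq(1-1/c)\mathcal I^{(\mathrm I)}$. □
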